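# Entanglement as a Catalyst for Empirical Coordination: Failure of the Direct Sum Property for Four-Player Nonlocal Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends qubits to several receivers, who use them to play many rounds of a nonlocal game. We show that the qubit rate can be smaller than the cost of one round by an unbounded factor. There are four-player XOR games with $O(N)$-bit questions and the following two properties, for an absolute constant $c>0$. If even one player holds at most $cN$ qubits, a single round is won with probability at most $\frac12+2^{-cN}$, however much entanglement the other three share. Yet $n$ rounds can all be won with certainty using $n+O(N)$ qubits per player, with no communication among the players. The large entangled state acts as a catalyst and is returned unchanged after every round.

For every XOR game with a perfect finite-dimensional strategy, we also determine the empirical coordination capacity region of an associated pure GHZ-type target. Finally, we allow classical communication between rounds, but not during a round. In that model, every limit of finite-dimensional quantum correlations can be coordinated at a rate equal to the conditional entropy of the answers, and we give the exact capacity region for two receivers.

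**Index Terms.** Quantum information theory, empirical coordination, nonlocal games, entanglement catalysis, direct sum.

## I. Introduction

Many network tasks ask the nodes to act in a correlated way, with no message to deliver. Cuff, Permuter and Cover [1] formulated this as a coding problem. Empirical coordination asks for the right statistics on average over time, while strong coordination asks for actions that look memoryless. Natur and Pereg [2] defined empirical coordination for quantum networks. In their broadcast network, a source sends qubits to two receivers who hold classical side information. For pure target states, they showed that the optimal rates are conditional entropies of the outputs.

Their main application is to nonlocal games [2], [3]. The side information is the referee's question, and the problem is to find how many qubits per round a given winning frequency requires. The answers in a game are not in a pure state, so the entropy formula does not settle this problem. It does give a natural scheme: choose a state that is good for one round, distribute copies by Schumacher compression, and measure one copy per round.

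This leaves a basic question. Must $n$ rounds cost roughly $n$ times as much entanglement as one round? We call this the *direct sum property*. Several lines of work bear on it.

1) *Repeated games:* For two players, beating the classical value by a fixed margin over $n$ parallel rounds requires entanglement linear in $n$ [4]. Nearly perfect parallel play of the magic square game requires separate EPR pairs for each round [5].

2) *Perfect XOR games:* A three-player XOR game with a perfect quantum strategy can be won with one GHZ state [6]. The corresponding phase strategies do not suffice for six players [7] or for four [8].

3) *Large Bell violations:* Three-player XOR games can have an unbounded ratio of quantum to classical bias [9], [10], although the quantum bias vanishes in these constructions. Bannink et al. [11] asked whether the classical bias can vanish while the quantum bias is one, for a fixed number of players.

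4) *Reuse of entanglement:* Catalysts enable otherwise impossible state conversions [12]. Work on sequential Bell tests asks how much nonlocality survives the measurement of a fixed small state [13], [14].

Here we show that the direct sum property fails in the broadcast network with four receivers (Theorem 2). The answers are single bits. Any constant advantage over guessing in one round requires a number of qubits proportional to the question length *on every link*. Perfect play over many rounds requires one qubit per round. The classical bias of these games is exponentially small, as in the question of [11]. The bound on each link needs more than this, because the other three receivers keep unlimited entanglement.

The scheme applies to every XOR game with a perfect finite-dimensional strategy and yields an exact capacity region (Theorem 1). If the receivers may talk classically between rounds, entanglement can be reused in every game, and the rate is bounded by the entropy of the answers (Theorem 3).

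Sections II and III give the notation and the model. Sections IV and V state the results, and Section VI interprets them for games. Sections VII and VIII contain the achievability and converse proofs for Theorems 1 and 3. Section IX proves Theorem 2, and Section X concludes.

## II. Notation

Logarithms are to base 2, and $h$ is the binary entropy function. Hilbert spaces are finite-dimensional, $\|\cdot\|$ is the operator norm, and a contraction is an operator of norm at most one. For a bipartite pure state, $E(\psi)$ is the entropy of either marginal. We use standard entropy inequalities and the gentle measurement lemma [15].

Let $\mathbb T=\mathbb R/\mathbb Z$ and $e(t)=e^{2\pi it}$. A *form* on a finite abelian group $V$ is a biadditive map $B:V\times V\to\mathbb T$. Its transpose is $B^{\mathsf T}(u,v)=B(v,u)$, and it is *alternating* if $B(v,v)=0$ for all $v$.

The *rank* of a homomorphism is the logarithm of the size of its image. The rank of a form, $\operatorname{rk}B$, is that of $v\mapsto B(\cdot,v)$. Rank is subadditive and invariant under transposition. It does not increase under composition with homomorphisms or passage to quotients. Over $\mathbb F_2$ it is the usual rank.

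A map $P:V\to\mathbb T$ is *quadratic* if $P(u+v)-P(u)-P(v)$ is a form. With $\partial_yg(x)=g(x+y)\overline{g(x)}$, the Gowers norm is defined by
$$\|g\|_{U^3}^8=\mathbb E_{x,y_1,y_2,y_3}\,\partial_{y_1}\partial_{y_2}\partial_{y_3}g(x).$$

We use three known results. In the last two, $C$ is an absolute constant.

**(F1) Projective representations** [16]. Let $B$ be a form on $V$. Every irreducible family of unitaries satisfying $\pi(u)\pi(v)=e(B(u,v))\pi(u+v)$ has dimension $d=2^{\operatorname{rk}(B-B^{\mathsf T})/2}$. Summing over the inequivalent irreducible families gives $\sum_\pi d\operatorname{Tr}\pi(u)=|V|\,\mathbf 1_{u=0}$.

**(F2) Balog–Szemerédi–Gowers theorem** [17]. If a finite subset $A$ of an abelian group has at least $|A|^3/R$ solutions of $a_1+a_2=a_3+a_4$, then some $A'\subseteq A$ satisfies $|A'|\ge(2R)^{-C}|A|$ and $|A'+A'|\le(2R)^C|A'|$.

**(F3) Polynomial Freiman–Ruzsa theorem** [18, Th. 1.1]. In an abelian group annihilated by $32$, a finite nonempty set with $|A+A|\le R|A|$ is covered by at most $(2R)^C$ cosets of a subgroup of size at most $|A|$.

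## III. Model Definition and Physical Interpretation

### A. Coding definitions

We use the broadcast network of [2], with $K\ge2$ receivers and no output at the source. In each round, a tuple $X=(X_1,\dots,X_K)$ is drawn independently from a distribution $p$ on a finite set. Receiver $k$ sees $X_k$ and produces a system $B_k$. The target is
$$\omega_{XB}=\sum_xp(x)\,|x\rangle\langle x|\otimes\omega^x_{B_1\cdots B_K}.$$

**Definition 1.** A code of length $n$ and rates $(Q_1,\dots,Q_K)$ consists of a state on $M_1\cdots M_K$, with $\dim M_k\le2^{nQ_k}$, and channels from $M_k$ to $B_k^n$ indexed by $x_k^n$. The state does not depend on the questions. The state and the channels may depend on a finite common random variable.

**Definition 2.** A rate tuple is achievable if there are codes at these rates for which the average state
$$\bar\rho_{XB}=\frac1n\sum_{i=1}^n\rho_{X(i)B(i)}$$
converges to $\omega_{XB}$ as $n\to\infty$. The capacity region is the closure of the set of achievable tuples.

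The receivers in Definition 1 never communicate. Section V considers the following variant for classical outputs.

**Definition 3.** In a *conferencing code*, the questions arrive one round at a time. Between rounds, the receivers may run any finite protocol of local operations and classical communication (LOCC). They cannot communicate between receiving a question and answering it.

### B. XOR games

An XOR game consists of $p$ and a Boolean function $f$ on its support. The receivers output bits and win if $b_1\oplus\cdots\oplus b_K=f(x)$. The *bias* is twice the winning probability minus one.

We call the game *perfect* if there are a state $|\psi\rangle$ and local unitaries such that
$$\big(U_{1,x_1}\otimes\cdots\otimes U_{K,x_K}\big)|\psi\rangle=(-1)^{f(x)}|\psi\rangle\qquad\text{whenever }p(x)>0.\tag{1}$$
Every finite-dimensional strategy that wins with certainty gives (1): dilate it to projective measurements on a pure state and take the $\pm1$ observables. Theorem 1(a) gives the reverse implication.

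## IV. Main Results – Quantum Links

### A. Catalytic coordination

**Theorem 1.** Let $(p,f)$ be a perfect XOR game, and let the state in (1) have local dimensions at most $d$.

(a) For every $n$, a code with $\dim M_k\le2^nd$ wins all $n$ rounds with certainty. Each answer is produced before the next question is seen.

(b) For $\alpha\in[0,1]$, the capacity region for the pure target
$$|\omega^x\rangle=\sqrt\alpha\,|0\rangle^{\otimes K}+(-1)^{f(x)}\sqrt{1-\alpha}\,|1\rangle^{\otimes K}\tag{2}$$
is $\{Q_k\ge h(\alpha)\text{ for all }k\}$.

Achievability is proved in Section VII-A and the converse in Section VIII-A.

### B. Four receivers

The following is our main result.

**Theorem 2.** There is an absolute constant $c>0$ such that, for every sufficiently large even $N$, there is a perfect four-receiver XOR game $G_N$ with questions of $120N+6$ bits per receiver and the following properties.

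(a) For every $n$, all $n$ rounds can be won with certainty using $n+120N$ qubits per link. Every code that wins all $n$ rounds with certainty uses at least $n$ qubits on each link.

(b) If some link carries at most $cN$ qubits, a single round is won with probability at most $\frac12+2^{-cN}$. The other three links are unrestricted.

(c) If a single-round strategy wins with probability $\frac12+\varepsilon$, where $\varepsilon\ge2^{-cN}$, then every receiver's share has entropy at least $c\,\varepsilon^2N$, even conditioned on the common randomness.

The proof is given in Section IX.

**Remark 1.** Among perfect XOR games, four is the least number of receivers for which such a gap exists. With at most three, one qubit per receiver suffices for a single round [6].

## V. Main Results – Classical Links Between Rounds

A *strategy* $\mathsf S$ consists of a pure state $\psi$ and local projective measurements. It defines a correlation $P_{\mathsf S}(b|x)$ and normalized post-measurement states $\psi_{xb}$. We call $P$ a *quantum correlation* if it is a limit of such correlations.

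For two receivers, the entanglement lost in one round is
$$\Delta(\mathsf S)=E(\psi)-\sum_{x,b}p(x)P_{\mathsf S}(b|x)\,E(\psi_{xb}).$$
Define
$$\Delta(P)=\lim_{\varepsilon\downarrow0}\ \inf\sum_\lambda\mu_\lambda\Delta(\mathsf S_\lambda).$$
The infimum is over finite mixtures of strategies whose joint distribution of $(X,B)$ is within total variation distance $\varepsilon$ of $p\,P$.

**Theorem 3.** Let $P$ be a quantum correlation with finite alphabets, and allow conferencing codes.

(a) For any $K$, the capacity region contains the tuple with $Q_k=H(B_1\cdots B_K|X_1\cdots X_K)$ for all $k$.

(b) For $K=2$, the capacity region is $\{Q_1\ge\Delta(P),\ Q_2\ge\Delta(P)\}$.

The proof is given in Sections VII-B and VIII-B. The formula in (b) involves a single round, but its infimum has no dimension bound.

## VI. Nonlocal Games

Measuring every qubit of (2) in the Hadamard basis wins with probability $\frac12+\sqrt{\alpha(1-\alpha)}$. Thus rate $h(\alpha)\le1$ suffices for this winning frequency in every perfect XOR game.

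Compare this with distributing Schumacher-compressed copies of a state and measuring one copy per round. The rate of that scheme on each link is the entropy of the receiver's share. By Theorem 2(c), it needs $\Omega(N)$ qubits per round on every link to win even 51% of the rounds of $G_N$. The catalytic scheme wins all of them at rate one.

With conferencing, the gap can be larger still. It is undecidable whether a two-player game has entangled value $1$ or at most $\frac12$ [19]. Hence no computable function of the game bounds the number of qubits needed to come within $\frac14$ of its value in one round. By Theorem 3(a), the rate needed to approach that value is at most the total answer length.

## VII. Achievability Analysis

### A. Achievability proof for Theorem 1

The circuit is Shor's cat-state measurement of a stabilizer [20], with each receiver choosing his part of the stabilizer from his own question.

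The source distributes one copy of $|\psi\rangle$ and $n$ copies of
$$|\chi\rangle=\sqrt\alpha\,|0\rangle^{\otimes K}+\sqrt{1-\alpha}\,|1\rangle^{\otimes K}.$$
In each round, receiver $k$ applies $U_{k,x_k}$ to his share of $\psi$, controlled on his qubit of a fresh copy of $\chi$. By (1),
$$|\chi\rangle|\psi\rangle\longmapsto\sqrt\alpha\,|0\rangle^{\otimes K}|\psi\rangle+(-1)^{f(x)}\sqrt{1-\alpha}\,|1\rangle^{\otimes K}|\psi\rangle=|\omega^x\rangle|\psi\rangle .$$
The state $\psi$ is unchanged and uncorrelated with the output, so the next round can use it again.

For (a), take $\alpha=\frac12$ and measure the output in the Hadamard basis.

For (b), replace $\chi^{\otimes n}$ by its normalized projection onto the typical strings. This changes the output by $o(1)$ in trace distance. Each receiver then needs $nh(\alpha)+o(n)+\log d$ qubits. ∎

### B. Achievability proof for Theorem 3

By time sharing and approximation, it suffices to treat one strategy, of local dimension $d$. Divide the rounds into $L$ blocks of length $m$. The source supplies $\psi^{\otimes m}$ once. After each block, the receivers announce their questions and answers and then rebuild $\psi^{\otimes m}$. A similar bootstrapping argument is used for gate capacities in [21].

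Fix $\delta>0$. With probability tending to one, a block leaves at least $m(p(x)P(b|x)-\delta)$ copies of each $\psi_{xb}$. Suppose that rebuilding uses $mR$ fresh qubits per link and has error $\varepsilon_m\to0$. The total rate is then at most $R+(\log d)/L$, and the total error is at most $L\varepsilon_m$. We let $m\to\infty$, then $L\to\infty$ and $\delta\to0$. It remains to bound $R$.

*Part (b).* Entanglement concentration and dilution [22] convert between copies of a pure state $\varphi$ and EPR pairs at rate $E(\varphi)$, by LOCC and with vanishing error. Concentrate the states $\psi_{xb}$, add fresh EPR pairs, and dilute to $\psi^{\otimes m}$. This gives $R=\Delta(\mathsf S)+O(\delta)$.

*Part (a).* We use a GHZ-controlled rearrangement, a device familiar from the study of direct sums of multipartite states [23]. For each $x$,
$$\psi=\sum_b\sqrt{P(b|x)}\,\psi_{xb},$$
where the terms are orthogonal and we omit outcomes of probability zero.

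With $O(\delta m)$ spare copies from the source, the receivers form a stock of exactly $n_{xb}=\lceil m(p(x)P(b|x)+\delta)\rceil$ copies of each $\psi_{xb}$. Put $m_x=\lceil mp(x)\rceil$. Let $T_x$ be the set of outcome strings $\mathbf b$ of length $m_x$ in which each $b$ occurs at most $n_{xb}$ times. Its probability tends to one. For large $m$,
$$\sum_x\log|T_x|\le m\big(H(B|X)+\delta'\big),$$
where $\delta'\to0$ as $\delta\to0$.

For each $x$, the source sends the normalization of
$$\sum_{\mathbf b\in T_x}\sqrt{P(\mathbf b|x)}\,|\mathbf b\rangle^{\otimes K},$$
and the receivers proceed as follows.

1. Controlled on $\mathbf b$, each permutes his shares of the stock so that the first $m_x$ slots hold $\bigotimes_i\psi_{x\,b(i)}$.
2. The remaining $O(\delta m)$ slots are in a pure state determined by $\mathbf b$. They are teleported to receiver 1, using $O(\delta m)$ fresh EPR pairs. He resets them by a unitary controlled on $\mathbf b$.
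3. Identify each answer alphabet with a cyclic group. Each receiver measures his copy of $\mathbf b$ in the Fourier basis and announces the result. This leaves a phase that is a character of $\mathbf b$, hence a product of phases depending on the individual answer strings. Each receiver cancels his factor using his own measurement projectors.

The result is proportional to $\sum_{\mathbf b\in T_x}\sqrt{P(\mathbf b|x)}\bigotimes_i\psi_{x\,b(i)}$, whose fidelity with $\psi^{\otimes m_x}$ tends to one. Since $\sum_xm_x\ge m$, we obtain $R=H(B|X)+\delta'+O(\delta)$. ∎

## VIII. Converse Part Analysis

### A. Converse proof for Theorem 1

Fix the questions and the common randomness, and write $\bar k$ for the receivers other than $k$. If the source state is pure, data processing gives
$$-H(B_k^n|B_{\bar k}^n)\le-H(B_k^n|M_{\bar k})\le H(M_{\bar k})=H(M_k)\le nQ_k.$$
By concavity of conditional entropy, the inequality between the outer terms also holds for mixed source states. Strong subadditivity then gives
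$$\sum_iH\big(B_k(i)\,\big|\,B_{\bar k}(i)\big)\ge-nQ_k.$$
Average over the questions and the randomness, and use concavity again, to obtain $H(B_k|B_{\bar k}X)_{\bar\rho}\ge-Q_k$. As $\bar\rho\to\omega$, the left side tends to $-h(\alpha)$. ∎

### B. Converse proof for Theorem 3

Decompose the source state into pure states and all local operations into Kraus operators. Condition on the full history before round $i$, including these labels. The shared state $\psi_i$ is then pure, and the history is independent of $X(i)$.

After adding local ancillas, the operations of round $i$ consist of projective measurements of the answers followed by LOCC. Let $\mathsf S_i$ be the resulting history-dependent strategy. The average entanglement of pure states cannot increase under LOCC, so
$$\mathbb E\,E(\psi_i)-\mathbb E\,E(\psi_{i+1})\ge\mathbb E\,\Delta(\mathsf S_i).$$
Summing over $i$ gives
$$\min(Q_1,Q_2)\ge\frac1n\sum_i\mathbb E\,\Delta(\mathsf S_i).$$
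The mixture of the $\mathsf S_i$ produces exactly the average correlation of the code. Letting $n\to\infty$ gives $\min(Q_1,Q_2)\ge\Delta(P)$. ∎

## IX. Four-Receiver Analysis

The receivers in $G_N$ apply noncommuting Weyl operators to a common eigenstate. For the lower bound, we first show that a receiver with few qubits can be replaced by a scalar quadratic phase. We then show that the other three can succeed only if a certain form is nearly symmetric. The construction rules this out for every quadratic phase.

### A. An algebraic obstruction

**Lemma 4.** For every sufficiently large even $N$, there are invertible alternating matrices $\Omega_1,\dots,\Omega_5\in\mathbb F_2^{N\times N}$ such that, for every $T\in\mathbb F_2^{N\times N}$, at least one of the matrices
$$\mathcal L_T(\Omega_r)=\Omega_rT+T^{\mathsf T}\Omega_r+\Omega_r$$
has rank greater than $N/50$.

*Proof.* Fix $T$, and view $\mathcal L_T$ as a linear map on alternating matrices. Over the algebraic closure, choose a basis in which $T$ is upper triangular, with diagonal $\lambda_1,\dots,\lambda_N$. Order the coordinates $\Omega_{ab}$, $a<b$, by $a+b$. Then $\mathcal L_T$ is triangular, with diagonal entries $\lambda_a+\lambda_b+1$.

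The pairs with $\lambda_b=\lambda_a+1$ form a bipartite graph, so there are at most $N^2/4$ of them. Hence the image of $\mathcal L_T$ has dimension at least $N^2/4-N/2$.

Choose the $\Omega_r$ independently and uniformly among alternating matrices. At most $2^{2N^2/50}$ matrices have rank at most $N/50$. By a union bound over $T$, the rank condition fails with probability at most
$$2^{N^2}\big(2^{2N^2/50-N^2/4+N/2}\big)^5=2^{-N^2/20+5N/2}.$$
Each $\Omega_r$ is invertible with probability $\prod_{i=1}^{N/2}(1-2^{1-2i})>0.4$. A suitable choice therefore exists for large $N$. ∎

We next encode the five matrices in a single endomorphism.

**Lemma 5.** For every sufficiently large even $N$, there are a group $V$ with $32V=0$ and $|V|=2^{30N}$, an alternating form $\kappa$, and an endomorphism $\Lambda$ with the following properties.

(a) Both $\Lambda$ and $\Lambda-1$ are bijective, and $\kappa(v,\Lambda v)=0$ for all $v$.

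(b) If $j$ is odd and a form $\gamma$ satisfies $\gamma-\gamma^{\mathsf T}=j\kappa$, then
$$E_\gamma(u,v)=\gamma(u,\Lambda v)-\gamma(\Lambda u,v)$$
has rank greater than $N/1250$.

*Proof.* Lift the matrices of Lemma 4 to skew-symmetric integer matrices, and set
$$V_0=\bigoplus_{r=1}^5(\mathbb Z/2^r)^N,\qquad\kappa_0(u,v)=\sum_{r=1}^52^{-r}u_r^{\mathsf T}\Omega_rv_r.$$
This form is alternating and nondegenerate. We call the five summands *layers*.

Let $S$ map layer $r+1$ to layer $r$ by reduction modulo $2^r$, and let it annihilate layer 1. Define $S^*$ by $\kappa_0(u,S^*v)=\kappa_0(Su,v)$, and put $\nu=S+S^*$. Then $\kappa_0(v,\nu v)=0$. Polarizing gives $\kappa_0(u,\nu v)=\kappa_0(\nu u,v)$.

The map $S^*$ annihilates layer 5 and sends each layer $r<5$ into layer $r+1$. The image of layer $r$ is annihilated by $2^r$, so it lies in $2V_0$. Hence $\nu$ acts on $V_0/2V_0=(\mathbb F_2^N)^5$ as the shift whose $(r,r+1)$ blocks are identities and whose other blocks vanish. It follows that $\nu$ is nilpotent and $\nu-1$ is bijective.

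On $V=V_0\oplus V_0$, define
$$\Lambda(v,v')=\big((\nu-1)v',\,v+v'\big),$$
$$\kappa\big((u,u'),(v,v')\big)=\kappa_0(u,v')+\kappa_0(u',v)+\kappa_0(u',v').$$
Substitution shows that $\kappa(w,w)=\kappa(w,\Lambda w)=0$ for all $w\in V$, and that
$$\Lambda^2-\Lambda+1=\nu\oplus\nu.\tag{3}$$
Thus $\Lambda(\Lambda-1)$ is bijective, which proves (a).

For (b), multiply $\gamma$ by the inverse of $j$ modulo $32$, so that $j=1$. Let $\varrho=\operatorname{rk}E_\gamma$. Put $\iota v=(v,0)$ and $\gamma_0(u,v)=\gamma(\iota u,\Lambda\iota v)$. Then
$$\gamma_0(u,v)-\gamma_0(v,u)-\kappa_0(u,v)=-E_\gamma(\iota v,\iota u),\tag{4}$$
which has rank at most $\varrho$. By (3),
$$\gamma\big(w,(\nu\oplus\nu)w'\big)-\gamma\big((\nu\oplus\nu)w,w'\big)=E_\gamma(w,\Lambda w')+E_\gamma(\Lambda w,w')-E_\gamma(w,w').$$
Therefore $\gamma_0(u,\nu v)-\gamma_0(\nu u,v)$ has rank at most $3\varrho$.

Write $\gamma_0(u,v)=\kappa_0(u,Tv)$ for an endomorphism $T$ of $V_0$. The last bound says that $\operatorname{rk}(T\nu-\nu T)\le3\varrho$. Let $T_r$ be the $r$th diagonal block of $T$ modulo 2. Modulo 2, the $(r,r+1)$ block of $T\nu-\nu T$ is $T_r-T_{r+1}$. Hence $\operatorname{rk}(T_r-T_1)\le12\varrho$ for every $r$.

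Restrict (4) to layer $r$ and multiply it by $2^{r-1}$. This gives $\operatorname{rk}\mathcal L_{T_r}(\Omega_r)\le\varrho$. Consequently $\operatorname{rk}\mathcal L_{T_1}(\Omega_r)\le25\varrho$ for all five $r$, and Lemma 4 gives $25\varrho>N/50$. ∎

### B. The game

Polarizing Lemma 5(a) gives $\kappa(u,\Lambda v)=\kappa(\Lambda u,v)$. For $s=(u,v)\in V^2$, put
$$s_1=u,\qquad s_2=v,\qquad s_3=u+v,\qquad s_4=u+\Lambda v.$$
Define alternating forms $\kappa_k(y,z)=\kappa(y,C_kz)$, where
$$C_1=\Lambda-1,\qquad C_2=\Lambda-\Lambda^2,\qquad C_3=-\Lambda,\qquad C_4=1.$$
Expanding shows that
$$\sum_{k=1}^4\kappa_k(s_k,s'_k)=0\qquad\text{for all }s,s'\in V^2.\tag{5}$$

Choose forms $\beta_k$ with $\beta_k-\beta_k^{\mathsf T}=\kappa_k$, by taking upper triangular parts in a cyclic decomposition of $V$. On $\mathbb C^V$, define
$$W_k(y)|z\rangle=e(\beta_k(y,z))\,|y+z\rangle.$$
The unitaries $W(s)=\bigotimes_kW_k(s_k)$ satisfy
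$$W(s)W(s')=e(\beta(s,s'))\,W(s+s'),\qquad\beta(s,s')=\sum_k\beta_k(s_k,s_k').$$
By (5), $\beta$ is symmetric, so these unitaries commute. Choose a common unit eigenvector $\psi_0$, with $W(s)\psi_0=e(q(s))\psi_0$. Then
$$q(s+s')=q(s)+q(s')-\beta(s,s').\tag{6}$$
Thus $q$ is quadratic. Also $0=q(64s)=64q(s)-2016\,\beta(s,s)$, and $32$ divides $2016$. So $q$ takes values in $\frac1{64}\mathbb Z/\mathbb Z$.

The referee of $G_N$ proceeds as follows.

1. He draws independent uniform $s^{(1)},\dots,s^{(4)}\in V^2$. From copy $l$, receiver $k$ gets the component $s^{(l)}_{k-l}$, with the subscript read modulo 4 in $\{1,2,3,4\}$. In particular, receiver $k$ has role 4 in copy $k$.
2. He draws uniform $t_1,\dots,t_4\in\frac1{64}\mathbb Z/\mathbb Z$, conditioned on
$$\theta=\sum_lq(s^{(l)})+\sum_kt_k\in\{0,\tfrac12\},$$
and gives $t_k$ to receiver $k$.
3. The required parity is $f=0$ if $\theta=0$, and $f=1$ otherwise.

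Each question has $120N+6$ bits. Let $U_{k,x_k}$ be $e(t_k)$ times the tensor product of the four Weyl operators specified by receiver $k$'s roles and components. Then (1) holds for four copies of $\psi_0$, which take $120N$ qubits per receiver.

### C. An inverse theorem

The next lemma is known qualitatively for bounded torsion [24], and with polynomial bounds over prime fields [18]. We derive the version for torsion $32$ from (F3). The proof follows the Gowers–Green–Tao argument [25], in the language used for stabilizer testing [26].

**Lemma 6.** There is an absolute constant $C'$ with the following property. If $V$ is a finite abelian group with $32V=0$, and $g:V\to\mathbb C$ satisfies $|g|\le1$ and $\|g\|_{U^3}\ge\eta$ with $0<\eta\le\frac12$, then some quadratic $P$ satisfies
$$|\mathbb E_x\,g(x)e(P(x))|\ge\eta^{C'}.$$

*Proof.* Write $X\gtrsim Y$, or $Y\lesssim X$, when $X\ge\eta^{O(1)}Y$. Inner products on $\mathbb C^V$ use the uniform probability measure. Let $\hat V=\operatorname{Hom}(V,\mathbb T)$. For $z=(y,\xi)\in V\times\hat V$, put
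$$D_zg(x)=e(\xi(x))\,g(x+y),\qquad F(z)=|\langle g,D_zg\rangle|^2.$$
We have $D_zD_{z'}=e(\xi'(y))D_{z+z'}$ and $\operatorname{Tr}D_z=|V|\mathbf 1_{z=0}$. Orthogonal complements refer to the nondegenerate alternating form $\xi'(y)-\xi(y')$.

*Step 1: a subgroup.* Parseval's identity gives
$$\sum_zF(z)\le|V|,\qquad\sum_zF(z)^2=|V|\,\|g\|_{U^3}^8.$$
Since $F\le1$, the set $\Gamma=\{F\ge\eta^8/2\}$ satisfies $|V|\lesssim|\Gamma|\lesssim|V|$.

For $\Sigma\subseteq\Gamma$, let $M_\Sigma=\sum_{z\in\Sigma}c_zD_z$, with phases $c_z$ that make each $c_z\langle g,D_zg\rangle$ positive. Then $\|M_\Sigma g\|\gtrsim|\Sigma|$. In particular,
$$\operatorname{Tr}\big[(M_\Gamma^\dagger M_\Gamma)^2\big]\gtrsim|V|^4.$$
This trace is at most $|V|$ times the number of additive quadruples in $\Gamma$. By (F2) and (F3), there is a subgroup $G$ with $|G|\lesssim|V|$, one coset of which contains a set $\Sigma\subseteq\Gamma$ with $|\Sigma|\gtrsim|V|$.

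*Step 2: a common eigenvector.* The positive operator $R=M_\Sigma^\dagger M_\Sigma$ is a linear combination of the $D_z$ with $z\in G$. It satisfies
$$\langle g,Rg\rangle\gtrsim|V|^2,\qquad\operatorname{Tr}R=|V||\Sigma|\lesssim|V|^2.$$
Its top eigenspace therefore has dimension $\lesssim1$. This eigenspace is invariant under $D_z$ for $z\in G^\perp$. By (F1), the subgroup $I=G\cap G^\perp$ has index $\lesssim1$ in $G^\perp$. Since $|G^\perp|=|V|^2/|G|$, we get $|I|\gtrsim|V|$.

The operators $D_z$, $z\in I$, commute with each other and with $R$. If $g_\chi$ are the components of $g$ in their joint eigenspaces, then
$$\langle g,Rg\rangle\le\max_\chi\|g_\chi\|^2\operatorname{Tr}R.$$
So some $g_\chi$ has norm $\gtrsim1$.

Extend $I$ to a maximal subgroup $J$ on which the alternating form vanishes. Then $J=J^\perp$ and $|J|=|V|$. Each joint eigenspace for $I$ splits into at most $[J:I]\lesssim1$ joint eigenspaces for $J$. Hence some unit joint eigenvector $\varphi$ for $J$ has $|\langle\varphi,g\rangle|\gtrsim1$.

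*Step 3: a quadratic phase on a coset.* Let $U$ be the projection of $J$ to $V$. If $\xi$ vanishes on $U$, then $(0,\xi)\in J^\perp=J$. Thus $\varphi$ is supported on one coset $x_0+U$. The eigenvalue equations show that $|\varphi|$ is constant on that coset.

Write $\varphi(x_0+y)=\varphi(x_0)e(-P_0(y))$ for $y\in U$. For $(y',\xi)\in J$, the eigenvalue equation gives
$$P_0(y+y')-P_0(y)-P_0(y')=\xi(y).$$
The left side is symmetric and additive in $y$, so $P_0$ is quadratic on $U$. Moreover,
$$|\langle\varphi,g\rangle|=[V:U]^{-1/2}\,\big|\mathbb E_{y\in U}\,g(x_0+y)e(P_0(y))\big|.$$
Hence $[V:U]\lesssim1$, and the last average has modulus $\gtrsim1$.

*Step 4: extension to $V$.* Write $V=\bigoplus_{r\le5}(\mathbb Z/2^r)^{n_r}$. By Smith normal form, each of these five summands has a basis of which all but $\log[V:U]$ elements lie in $U$. Thus $U$ contains a direct summand $U'$ of $V$ of index at most $[V:U]^{15}$. Let $\Pi:V\to U'$ be a projection.

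The correlation from Step 3 persists on some coset $y_0+U'\subseteq U$. Put $x_1=x_0+y_0$, and write the indicator of $x_1+U'$ as an average of characters with unimodular coefficients. For some $\xi\in\hat V$, we obtain
$$\big|\mathbb E_x\,g(x)\,e\big(P_0(y_0+\Pi(x-x_1))+\xi(x)\big)\big|\gtrsim1.$$
This phase is a constant plus a quadratic map on $V$. ∎

### D. Three entangled receivers

For scalar functions, the next lemma is a version of the symmetry argument of [25]. We need it for operators, with no dependence on their dimension.

**Lemma 7.** Let $B$ be a form on $V$, and let $A_1,A_2,A_3$ be contraction-valued functions on $V$. Then
$$\big\|\mathbb E_{u,v}\,e(B(u,v))\,A_1(u)\otimes A_2(v)\otimes A_3(u+v)\big\|\le2\cdot2^{-\operatorname{rk}(B-B^{\mathsf T})/4}.$$

*Proof.* Take $\pi$ and $d$ from (F1). Define $d\times d$ matrices with operator entries,
$$\mathsf A^\pi=\mathbb E_u\,\pi(u)\otimes A_1(u),\quad\mathsf B^\pi=\mathbb E_v\,\pi(v)\otimes A_2(v),\quad\mathsf C^\pi=\mathbb E_w\,\pi(w)^\dagger\otimes A_3(w).$$
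The entries of $\mathsf A^\pi$, $\mathsf B^\pi$ and $\mathsf C^\pi$ act on three different tensor factors. By (F1), the operator to be bounded is
$$\sum_\pi d\sum_{a,b,c}\mathsf A^\pi_{ab}\,\mathsf B^\pi_{bc}\,\mathsf C^\pi_{ca}.\tag{7}$$
The same identity gives, for $\mathsf M\in\{\mathsf A,\mathsf B,\mathsf C\}$,
$$\sum_\pi d\sum_{a,b}\mathsf M^\pi_{ab}(\mathsf M^\pi_{ab})^\dagger\le1,\qquad\sum_\pi d\sum_{a,b}(\mathsf M^\pi_{ab})^\dagger\mathsf M^\pi_{ab}\le1.\tag{8}$$

Replace $\mathsf A^\pi$ in (7) by any matrices $\mathsf Z^\pi$ whose entries act on the first factor. There are two ways to bound the result.

- Order each product as $\mathsf C_{ca}\mathsf Z_{ab}\mathsf B_{bc}$. The sum is then a row, times a block diagonal matrix, times a column. By (8), its norm is at most $\max_\pi\|\mathsf Z^\pi\|$.
- Order each product as $\mathsf B_{bc}\mathsf Z_{ab}\mathsf C_{ca}$. The same argument gives the bound $\max_\pi\|(\mathsf Z^\pi)^{\mathrm{pt}}\|$, where $(\mathsf Z^{\mathrm{pt}})_{ba}=\mathsf Z_{ab}$.

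Let $\tau=d^{-1/2}$, and fix $\pi$. Split the singular value decomposition of $\mathsf A=\mathsf A^\pi$ at $\tau$. This gives $\mathsf A=\mathsf A'+\mathsf X\mathsf Y$, with
$$\|\mathsf A'\|\le\tau,\qquad\mathsf X\mathsf X^\dagger\le\mathsf A\mathsf A^\dagger/\tau,\qquad\mathsf Y^\dagger\mathsf Y\le\mathsf A^\dagger\mathsf A/\tau.$$
Taking partial traces and using (8),
$$\sum_{a,c}\mathsf X_{ac}\mathsf X_{ac}^\dagger\le\frac1{d\tau}=\tau,\qquad\sum_{c,b}\mathsf Y_{cb}^\dagger\mathsf Y_{cb}\le\tau.$$
For unit vectors $\xi=(\xi_b)$ and $\zeta=(\zeta_a)$, Cauchy–Schwarz now gives
$$\big|\langle\xi,(\mathsf X\mathsf Y)^{\mathrm{pt}}\zeta\rangle\big|=\Big|\sum_{a,b,c}\langle\mathsf X_{ac}^\dagger\xi_b,\ \mathsf Y_{cb}\zeta_a\rangle\Big|\le\tau.$$
Apply the first ordering to $\mathsf A'$ and the second to $\mathsf X\mathsf Y$. The norm of (7) is at most $2\tau$. ∎

### E. One classical receiver

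**Lemma 8.** There is an absolute constant $c_1>0$ such that the following holds for sufficiently large even $N$. For every odd $j$, all contraction-valued functions $A_1,A_2,A_3$, and every scalar function $a$ with $|a|\le1$, the operator
$$\mathsf T(a)=\mathbb E_{s\in V^2}\,e(jq(s))\,a(s_4)\,A_1(s_1)\otimes A_2(s_2)\otimes A_3(s_3)$$
has norm at most $2^{-c_1N}$.

*Proof.* We first show that
$$\|\mathsf T(a)\|\le\|a\|_{U^3},\tag{9}$$
by the Cauchy–Schwarz argument used for line games in [11]. Let $L_k$ be the kernel of $s\mapsto s_k$. For a contraction-valued function $A$ and any operator-valued function $Z$,
$$\big\|\mathbb E_s\,A(s_k)\otimes Z(s)\big\|^2\le\big\|\mathbb E_{y\in L_k}\mathbb E_s\,Z(s)^\dagger Z(s+y)\big\|.$$
To see this, replace $Z(s)$ on the left by its average over $s+L_k$, apply the operator to a unit vector, and use convexity of the squared norm.

Use this inequality for $k=1,2,3$ in turn, moving the average over $y$ outside the norm after each of the first two steps. With $F(s)=e(jq(s))a(s_4)$, we obtain
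$$\|\mathsf T(a)\|^8\le\mathbb E_{y_1\in L_1,\,y_2\in L_2,\,y_3\in L_3}\ \mathbb E_s\ \partial_{y_1}\partial_{y_2}\partial_{y_3}F(s).$$
The third differences of $q$ vanish. By Lemma 5(a), the map $s\mapsto s_4$ sends each of $L_1,L_2,L_3$ bijectively onto $V$. The right side is therefore $\|a\|_{U^3}^8$, which proves (9).

Next we replace $a$ by a quadratic phase, using the standard dual-function argument (see [27]). Suppose $\delta=\|\mathsf T(a)\|>0$, and choose unit vectors with $|\langle\phi|\mathsf T(a)|\phi'\rangle|=\delta$. Define
$$g(y)=\mathbb E\big[e(jq(s))\,\langle\phi|A_1(s_1)\otimes A_2(s_2)\otimes A_3(s_3)|\phi'\rangle\ \big|\ s_4=y\big].$$
Then $|g|\le1$, and $\langle\phi|\mathsf T(a')|\phi'\rangle=\mathbb E\,a'g$ for every $a'$. By Cauchy–Schwarz and (9),
$$\delta^2\le\mathbb E|g|^2\le\|\mathsf T(\bar g)\|\le\|g\|_{U^3}.$$
Lemma 6 gives a quadratic $P$ with
$$\|\mathsf T(e(P))\|\ge|\mathbb E\,g\,e(P)|\ge(\delta^2/2)^{C'}.\tag{10}$$

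Let $\sigma(y,z)=P(y+z)-P(y)-P(z)$ and $\gamma=j\beta_4-\sigma$. Since $\sigma$ is symmetric, $\gamma-\gamma^{\mathsf T}=j\kappa$. Apply (6) to $(u,0)$ and $(0,v)$. Up to a function of $u$ and a function of $v$, the phase $jq(u,v)+P(u+\Lambda v)$ equals $-B(u,v)$, where
$$B(u,v)=j\beta_3(u,v)+\gamma(u,\Lambda v).$$
Absorb the two one-variable phases into $A_1$ and $A_2$. Now
$$B(u,v)-B(v,u)=-j\kappa(u,\Lambda v)+\gamma(u,\Lambda v)-\gamma(v,\Lambda u)=E_\gamma(u,v),$$
because $\gamma(v,\Lambda u)=\gamma(\Lambda u,v)-j\kappa(u,\Lambda v)$.

Lemmas 5 and 7 therefore give $\|\mathsf T(e(P))\|\le2^{1-N/5000}$. Comparing with (10) proves the lemma. ∎

### F. Proof of Theorem 2

*Part (b).* Fix the common randomness. Let $O_k(x_k)$ be the difference of receiver $k$'s two POVM elements, which is a contraction. For $\theta\in\frac1{64}\mathbb Z/\mathbb Z$,
$$\sum_{j\text{ odd},\ 0<j<64}e(j\theta)=32\big(\mathbf 1_{\theta=0}-\mathbf 1_{\theta=1/2}\big).$$
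Before conditioning, the event $\theta\in\{0,\frac12\}$ has probability $\frac1{32}$. Hence the bias is the expectation, in the shared state, of
$$\sum_{j\text{ odd}}\ \mathbb E_{s^{(1)},\dots,s^{(4)}}\ e\Big(j\sum_lq(s^{(l)})\Big)\bigotimes_k\mathbb E_{t_k}\big[e(jt_k)\,O_k(x_k)\big].$$

Suppose receiver $k$ has dimension $D$. Fix $j$ and the three copies $s^{(l)}$ with $l\ne k$, and expand his operator in its $D^2$ matrix units. He has role 4 in the remaining copy. Each coefficient is therefore a phase times an operator $\mathsf T(a)$ on the other three receivers, with $|a|\le1$. Lemma 8 gives
$$\text{bias}\le32\,D^2\,2^{-c_1N}.\tag{11}$$
This proves (b) with $c=c_1/16$, for large $N$.

*Part (c).* Let receiver $k$'s reduced state have entropy $H$, and put $m=c_1N/4$. Project his system onto the eigenvalues that are at least $2^{-m}$. The projector has rank at most $2^m$, and Markov's inequality bounds the discarded weight by $H/m$. The gentle measurement lemma and (11) give
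$$2\varepsilon\le2\sqrt{H/m}+32\cdot2^{-c_1N/2}.$$
By concavity, this remains true after averaging over the common randomness. For large $N$, the last term is at most $2^{-cN}\le\varepsilon$. Thus $H\ge\varepsilon^2m/4=c\,\varepsilon^2N$.

*Part (a).* The upper bound follows from Theorem 1(a) and Section IX-B.

For the lower bound, we may fix the common randomness and take a pure state $\phi$ with projective measurements. The local ancillas needed for this do not change the local entropies. We treat receiver 1, using Mermin's four parity relations [28]. The other receivers are handled in the same way.

Fix the questions of all $n$ rounds, a nonempty set $I$ of rounds, and a round $i\in I$. Let $X_k$ be the $\pm1$ observable for the parity of receiver $k$'s answers in $I$. Let $Y_k$ be the same observable when his phase $t_k$ in round $i$ is increased by $\frac14$. Increasing two phases in this way preserves the promise and flips $f$. So $\phi$ is an eigenvector of each of
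$$X_1X_2X_3X_4,\qquad Y_1Y_2X_3X_4,\qquad X_1Y_2Y_3X_4,\qquad Y_1X_2Y_3X_4,$$
and the last three eigenvalues are opposite to the first. Multiplying in the displayed order gives $X_1Y_1X_1Y_1\phi=-\phi$. Hence $\langle Y_1X_1Y_1\rangle=-\langle X_1\rangle$.

On the other hand, $Y_1\phi$ is obtained from $\phi$ by a unitary on the other receivers, so $\langle Y_1X_1Y_1\rangle=\langle X_1\rangle$. Thus $\langle X_1\rangle=0$ for every nonempty $I$, and receiver 1's answer string is uniform on $\{0,1\}^n$.

This string is determined by the other receivers' answers. By the Holevo bound, their joint state has entropy at least $n$. Since $\phi$ is pure, $\log\dim M_1\ge n$. ∎

## X. Summary and Discussion

### A. Summary

The entanglement that a game needs to have present can far exceed the entanglement that it uses up. In $G_N$, every receiver needs $\Theta(N)$ qubits to gain a constant advantage in one round, while each further round costs one qubit and no communication. With classical communication between rounds, the rate of every quantum correlation is bounded by the conditional entropy of its answers.

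### B. Limitations and future directions

The games $G_N$ depend on five randomly chosen matrices, and the constant $c$ is small. An explicit family would be of interest.

For $G_N$, we have determined the rate of error-free play and the capacity region of the pure target (2). For a prescribed average winning probability $\frac12+\sqrt{\alpha(1-\alpha)}$, we have only shown that rate $h(\alpha)$ suffices.

Our results also leave open whether bounded rate can coexist with unbounded single-round cost, at constant average error, for two or three receivers who never communicate. By Remark 1, perfect XOR games cannot provide such an example.
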